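# The Price of Uniqueness for Two-Player Generalized Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Generalized Quantal Response Equilibrium (GQRE), each agent chooses its own convex penalty. The uniqueness and learning results of Zhao, Shukla, Jain and Subramanian (2025) require these penalties to dominate the interaction between the agents. We study how weak the penalties can be in two-player games.

Fix the sum $C$ of the two payoff matrices. Its *price of uniqueness* is the infimum of $\epsilon$ such that, under some pair of convex penalties, every game with sum $C$ has a unique GQRE and that GQRE is an $\epsilon$-Nash equilibrium. We show that diagonal dominance attains this price within a factor of four. We then bound the price above and below by dimensions from online learning, with no dependence on the number of actions.

For a $0/1$ matrix with row and column Littlestone dimensions $d_1,d_2\ge2$, the price is $\Omega(\sqrt{\max(d_1,d_2)})$ and $O(\sqrt{d_1d_2})$, and both orders occur. A family of $0/1$ matrices has bounded price exactly when it omits some threshold submatrix. Over all $[0,1]$-valued matrices with sequential fat-shattering dimensions at most $K\delta^{-p_1}$ and $K\delta^{-p_2}$, where $K,p_1,p_2>0$, the price is bounded exactly when $p_1+p_2<2$.

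In the worst case, no penalty improves on entropy by more than a constant factor. On projective planes the price is bounded, while the cost of using $\phi$-divergences or quadratic penalties is unbounded. Our general upper bound is an existence result and does not give efficiently computable penalties.

## 1 Introduction

A model of bounded rationality is most useful when it makes one prediction that independent learners can reach. Quantal Response Equilibrium (McKelvey and Palfrey, 1995) has this property when the agents are noisy enough. Noise costs payoff, however, and for the logit model this cost grows with the logarithm of the number of actions.

Zhao et al. (2025) study a more flexible model, the GQRE, in which each agent subtracts an arbitrary convex penalty from its expected payoff. Their uniqueness theorem and their analysis of decentralized learning both assume Rosen's (1965) condition, which they call strict diagonal dominance. There are two ways in which one might extend these results to more rational agents. One could weaken the assumption, or one could design better penalties.

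In this paper, we bound what either route can achieve for two players. Diagonal dominance depends on the payoffs only through their sum $C$, so it certifies uniqueness for all games with that sum at once. We ask how close to Nash equilibrium (NE) the GQRE can be kept on this class, by any penalties that make it unique.

Weakening the assumption gains at most a factor of four. Designing the penalties can remove all dependence on the number of actions. For $0/1$ matrices this is possible unless $C$ contains large threshold patterns, such as the one produced by the question of who bid more. The positive result does not need low rank or a bounded Hilbert space factorization.

Our contributions are as follows: (i) we show that diagonal dominance is lossless up to a factor of four (Theorem 2.1); (ii) we bound the price of uniqueness on both sides by sequential fat-shattering dimensions, which gives a dichotomy for $0/1$ matrices and an exact growth threshold for real matrices (Theorem 3.1, Corollary 3.1 and Theorem 3.2); (iii) we prove that entropy is optimal in the worst case up to a constant factor, even with bounded payoffs (Theorem 3.3); and (iv) we construct games in which standard penalties lose an unbounded factor (Proposition 4.1).

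**Related Work.** Earlier uniqueness conditions fix the noise model or the penalty and ask how strong it must be. Examples are Melo (2022), Hussain et al. (2023), Zhang and Mazumdar (2025), and the spectral thresholds for logit fixed points of Wang (2026). We optimize over all convex penalties. Littlestone-type dimensions appear in games through minimax theorems and equilibrium computation (Hanneke et al., 2021; Assos et al., 2023). We are not aware of an earlier connection to uniqueness.

The closest mathematical work is Kalton et al. (2008). They show that a quadratic form on a Banach space is a difference of nonnegative quadratic forms exactly when its operator factors through a Hilbert space. It is a difference of continuous convex functions exactly when its operator has the unconditional martingale difference property. Here the controlling convex function must split as a sum over the two agents, and we seek combinatorial bounds on its size.

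Our upper bound adapts three known techniques:

- Real interpolation, as in the factorization of Davis et al. (1974).
- Chaining with randomized experts, from Alon et al. (2021) and Block et al. (2021). It builds on the standard optimal algorithm of Littlestone (1988) and its real-valued form (Rakhlin et al., 2015).
- Passing from martingale inequalities to uniformly convex functions. This is due to Pisier (1975) and was developed for online learning by Srebro et al. (2011) and Gatmiry et al. (2024).

We prove the versions we need. The new step is to localize the chaining bound at each interpolation scale, for both agents. The resulting series converges without a factor that depends on the number of actions.

## 2 The Price of Uniqueness

**Notation.** Two agents have finite action sets $A_1,A_2$ and payoff matrices $U_1,U_2\in\mathbb R^{A_1\times A_2}$. We absorb the rationality parameters into the payoffs, so $U_i=\lambda_iu_i$ in the notation of Zhao et al. We write $C=U_1+U_2$, and $e_a$ for the point mass at $a$.

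A *penalty* is a proper, lower semicontinuous, convex function $f_i:\Delta(A_i)\to(-\infty,\infty]$. Its *range* is $\sup f_i-\inf f_i$. A profile $(x,y)$ is a GQRE if
$$x\in\arg\max_{x'}\{x'^\top U_1y-f_1(x')\},\qquad y\in\arg\max_{y'}\{x^\top U_2y'-f_2(y')\}.$$
It is an $\epsilon$-NE if neither agent can gain more than $\epsilon$ in the game *without* penalties. Comparison with a pure best response shows that every GQRE is an $\epsilon$-NE when both ranges are at most $\epsilon$.

**Diagonal dominance.** For two players, Assumptions 2.1 and 2.2 of Zhao et al. take the following form.

**Assumption 2.1.** The penalties have Lipschitz gradients and Hessians. For all $x,y$ and all $(h,k)\ne0$ with $\mathbf 1^\top h=\mathbf 1^\top k=0$,
$$h^\top\nabla^2f_1(x)h+k^\top\nabla^2f_2(y)k>h^\top Ck. \tag{1}$$

Zhao et al. impose (1) in all directions. This is no further restriction. One can extend each penalty off the affine hull of its simplex and add a large multiple of $(\mathbf 1^\top x-1)^2$. Under Assumption 2.1, the GQRE exists and is unique (Rosen, 1965).

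**Definition 2.1 (Price of uniqueness).** $\mathsf P(C)$ is the infimum of those $\epsilon$ for which some pair of penalties has the following property: every game with $U_1+U_2=C$ has exactly one GQRE, and that GQRE is an $\epsilon$-NE.

**Remark 2.1.** The games with sum $C$ differ by arbitrary side payments between the agents. Some such uniformity is needed, since penalties tailored to a single game could be centered at one of its Nash equilibria. Theorem 3.3 gives a lower bound that uses only bounded side payments.

To handle nonsmooth penalties we use the second difference
$$DF(x;h)=\tfrac12F(x+h)+\tfrac12F(x-h)-F(x),$$
defined whenever $x\pm h$ lie in the simplex.

**Definition 2.2 (Dominating pair).** Bounded functions $F_i:\Delta(A_i)\to\mathbb R$ *dominate* $C$ if
$$DF_1(x;h)+DF_2(y;k)\ge\tfrac12|h^\top Ck| \tag{2}$$
whenever the left side is defined. $\mathsf Q(C)$ is the infimum of those $R$ for which a dominating pair takes values in $[0,R]$.

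Dominating functions are bounded and midpoint convex, hence convex. Adding and scaling pairs shows that $\mathsf Q$ is a seminorm. Restricting to faces shows that it does not increase on passing to a submatrix.

**Theorem 2.1 (Diagonal dominance is nearly lossless).** *For every real matrix $C$, the number $\mathsf Q(C)$ is the infimum of the larger of the two ranges, over all pairs of penalties satisfying Assumption 2.1. Moreover,*
$$\tfrac14\mathsf Q(C)\le\mathsf P(C)\le\mathsf Q(C).$$

The proof is in Appendix B. The first statement also has a meaning for a single game $(u_1,u_2)$. If the penalties are normalized to range at most one, then $1/\mathsf Q(u_1+u_2)$ is the supremum of the common rationality parameters $\lambda$ at which the assumptions of Zhao et al. can hold.

## 3 Bounding the Price

We now relate the price to the combinatorial structure of $C$.

**Definition 3.1 (Sequential fat-shattering dimension).** Consider a complete binary tree. Label each internal node $v$ by a column $b_v$ and a number $r_v$, and label each leaf by a row. The tree is *$\delta$-shattered* if, for every $v$,

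- $C(a,b_v)\le r_v$ for all rows $a$ in the left subtree of $v$, and
- $C(a,b_v)\ge r_v+\delta$ for all rows $a$ in the right subtree of $v$.

Let $d_1(\delta)$ be the largest depth of such a tree, and let $d_2(\delta)$ be the same quantity for $C^\top$. For $0<r\le1$, set
$$J_i(r)=\int_0^r\sqrt{d_i(\delta)\log(2/\delta)}\,d\delta.$$

We always have $d_i(\delta)\le\log_2|A_i|$. For a $0/1$ matrix, $d_i(\delta)$ is constant on $(0,1]$. Its value $d_i$ is the Littlestone dimension of the rows or of the columns.

**Theorem 3.1 (Bounds independent of the number of actions).** *For every matrix $C$ with entries in $[0,1]$,*
$$\frac1{128}\Big(\max_{i=1,2}\,\sup_{\delta>0}\delta\sqrt{d_i(\delta)}-1\Big)\le\mathsf P(C)\le\mathsf Q(C)\le2700\sum_{j\ge1}2^jJ_1(2^{-j})J_2(2^{-j}).$$

*Proof outline.* The full proof is in Appendix A. A shattered tree gives a martingale of mixed strategies along which a dominating penalty must keep growing. This yields the lower bound. For the upper bound, we split $h^\top Ck$ into scales. At scale $r$, it is controlled by $r^{-1}$ times the product of two seminorms, one for each agent. Agent $i$ has a function of range $O(J_i(r)^2)$ that is strongly convex in its seminorm. Weighted sums of these functions dominate $C$. ∎

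**Threshold patterns.** Let $L_n$ be the $n\times n$ threshold matrix, $L_n(a,b)=\mathbf 1\{a\ge b\}$. For a nonzero $0/1$ matrix $C$, let $t(C)$ be the largest $t$ such that $L_t$ is a submatrix of $C$, up to reordering rows and columns.

**Corollary 3.1 (Dichotomy).** *For every nonzero $0/1$ matrix $C$,*
$$\frac{\sqrt{\max(d_1,d_2)}-1}{128}\le\mathsf P(C)\le10^4\sqrt{d_1d_2},$$
$$\frac{\lfloor\log_4t(C)\rfloor}{128}\le\mathsf P(C)\le10^4\cdot2^{t(C)+2}.$$
*Hence $\mathsf P$ is bounded on a family of such matrices if and only if $t$ is bounded on it.*

Section 4 shows that both orders in the first line are attained. For real matrices, Theorem 3.1 identifies the exact polynomial growth that can be tolerated.

**Theorem 3.2 (Growth threshold).** *Fix $K,p_1,p_2>0$. Consider all finite matrices with entries in $[0,1]$ such that $d_i(\delta)\le K\delta^{-p_i}$ for $i=1,2$ and all $\delta\in(0,1]$. Then $\mathsf P$ is bounded on this class if and only if $p_1+p_2<2$.*

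**Bounded payoffs.** The next result applies to games that are close to constant-sum and have payoffs in $[0,1]$.

**Theorem 3.3 (Entropy is optimal in the worst case).** *Let $n\ge4$ and $0<\kappa\le1/12$, and fix any two penalties on $n$ actions. Suppose that every game with payoffs in $[0,1]$ and $U_1+U_2=\mathbf 1\mathbf 1^\top+\kappa L_n$ has a unique GQRE, and that this GQRE is an $\epsilon$-NE. Then*
$$\epsilon\ge\tfrac1{256}\min\{\tfrac16,\ \kappa\lfloor\log_4n\rfloor\}.$$
*Conversely, let $f_i(x)=\kappa\sum_ax_a\log x_a$. Every $n\times n$ game with $|U_1+U_2-1|\le\kappa$ entrywise then has a unique GQRE, and it is a $(\kappa\log n)$-NE.*

These three results are proved in Appendix C.

**Remark 3.1 (More players).** The construction extends to $N$-player games with payoffs $u_i\in[0,1]$. For $i\ne j$, let $C^{ij}$ have rows $a_i$, columns $a_{-i}$ and entries $(u_i+u_j)/2$. Suppose every $C^{ij}$ satisfies $d_1(\delta)\le d$ for all $\delta>0$, where $d\ge1$. Then some penalties of range $O(Nd)$ satisfy Assumptions 2.1 and 2.2 of Zhao et al. with all $\lambda_i=1$. See Appendix A.5.

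## 4 Results for Families of Games

**Rank-$k$ games.** Games whose sum $C$ has low rank are one of the test families of Zhao et al. Suppose $C$ has entries in $[0,1]$ and rank at most $k$. Then there are vectors with $C(a,b)=\langle u_a,v_b\rangle$ and $\|u_a\|^2,\|v_b\|^2\le\sqrt k$ (Linial et al., 2007). The functions
$$F_1(x)=\tfrac14\Big\|\sum_ax_au_a\Big\|^2,\qquad F_2(y)=\tfrac14\Big\|\sum_by_bv_b\Big\|^2 \tag{3}$$
dominate $C$, so $\mathsf P(C)\le\sqrt k/4$.

The matrix $C(a,b)=a_b$, with $a\in\{0,1\}^k$ and $b\in[k]$, has rank $k$ and $d_1=k$. Thus the worst-case price at rank $k$ is $\Theta(\sqrt k)$ for $k\ge2$. This matrix attains the lower order in Corollary 3.1.

**Games with many thresholds.** For integers $q,m\ge1$, let $L^{q,m}$ have rows $a\in[4^m]^{q^2}$, columns $(i,b)\in[q^2]\times[4^m]$, and entries $\mathbf 1\{a_i\ge b\}$. Lemma C.2 and Theorem 2.1 give $\mathsf P(L^{q,m})\ge qm/128$. If $q\le2^m$, counting rows and columns gives $d_1\le2mq^2$ and $d_2\le4m$. These matrices attain the upper order $\sqrt{d_1d_2}$.

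**First-price auctions.** Two bidders have known values $v_1,v_2$ and bid in $\{1/n,\dots,1\}$, with ties going to bidder 1. The sum of their payoffs is
$$C(a,b)=(v_1-v_2)\mathbf 1\{a\ge b\}+v_2-\max(a,b).$$
Since $1-\max(a,b)=\langle\mathbf 1_{[a,1]},\mathbf 1_{[b,1]}\rangle_{L^2}$, formula (3) and the seminorm property give
$$\big|\mathsf Q(C)-|v_1-v_2|\,\mathsf Q(L_n)\big|\le\tfrac14.$$
The price is at most $1/4$ for equal values. For fixed unequal values, it grows as $\Theta(\log n)$.

**Incidence games.** Here the choice of penalty changes the order of the answer. Call a penalty *separable* if it has the form $\sum_a\phi_a(x_a)$, and *symmetric* if it is invariant under permutations of the actions. These classes contain all $\phi$-divergences. They also contain the convex Rényi and Hellinger penalties with a uniform reference.

**Proposition 4.1.** *Let $C$ be the point–line incidence matrix of a projective plane of order $s$. Then $\mathsf P(C)\le2\cdot10^4$. Suppose that $f_1,f_2$ have the property in Definition 2.1 with accuracy $\epsilon$.*

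1. *If either penalty is separable or symmetric, then $\epsilon\ge\sqrt{\lfloor\log_2s\rfloor}/64$.*
2. *If both penalties are quadratic polynomials, then $\epsilon\ge\sqrt s/64$.*

The proof is in Appendix D.

## 5 Conclusions

We bounded how close to Nash equilibrium a two-player GQRE can be while remaining unique under all side payments. Diagonal dominance is within a constant factor of the best possible condition for this purpose. Entropy is optimal in the worst case. For $0/1$ sums, suitable penalties remove all dependence on the number of actions exactly when large threshold patterns are absent.

We do not give convergence rates for these penalties. It remains open whether they can be chosen so that the quantal responses are efficiently computable.

## Appendix A: Proof of Theorem 3.1

We bound $\mathsf Q(C)$ on both sides. Theorem 2.1, whose proof is independent of this appendix, transfers the bounds to $\mathsf P(C)$.

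For any function $F$ and any integer $q\ge1$, summation by parts gives
$$DF(x;h)=\sum_{|j|<q}(q-|j|)\,DF\Big(x+\frac{jh}q;\frac hq\Big),\qquad\sum_{|j|<q}(q-|j|)=q^2. \tag{4}$$
Expand $DF_2$ in this way and apply (2) to each term. Every dominating pair then satisfies
$$DF_1(x;h)+q^{-2}DF_2(y;k)\ge\frac{|h^\top Ck|}{2q}. \tag{5}$$

### A.1 The lower bound

Let $F_1,F_2$ dominate $C$ and take values in $[0,R]$. Take a $\delta$-shattered tree of depth $d\ge1$. Let $x_v$ be the uniform distribution on the rows below node $v$. The right and left children of $v$ have distributions $x_v\pm h_v$, where $h_v^\top Ce_{b_v}\ge\delta/2$.

All sums below run over the internal nodes of a uniformly random root-to-leaf path. Fix a column $b_0$. Along the path, $x_v^\top Ce_{b_0}$ is a martingale in $[0,1]$, so $\mathbb E\sum_v(h_v^\top Ce_{b_0})^2\le1/4$. Put $k_v=(e_{b_v}-e_{b_0})/2$. Cauchy–Schwarz gives
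$$\mathbb E\sum_v|h_v^\top Ck_v|\ge\frac{\delta d-\sqrt d}4.$$

Apply (5) with $y=(e_{b_v}+e_{b_0})/2$ and $q=\lceil\sqrt d\rceil$. The terms $DF_1(x_v;h_v)$ telescope in expectation to at most $R$, and each $DF_2$ term is at most $R$. Therefore
$$2R\ge R+\frac{dR}{q^2}\ge\frac{\delta d-\sqrt d}{8q}.$$
Since $q\le2\sqrt d$ and $R\ge0$, we get $R\ge(\delta\sqrt d-1)/32$. The same argument applies to $C^\top$.

### A.2 Splitting the interaction into scales

If all rows or all columns of $C$ coincide, then $\mathsf Q(C)=0$. We may therefore assume that $J_1(r),J_2(r)>0$ for all $r>0$. For $0<r\le1$, define
$$\mathcal K_r=\{k:\|k\|_1\le1,\ \|Ck\|_\infty\le r\},\qquad\mathcal H_r=\{h:\|h\|_1\le1,\ \|C^\top h\|_\infty\le r\},$$
and the seminorms
$$|h|_{1,r}=\max_{k\in\mathcal K_r}h^\top Ck,\qquad|k|_{2,r}=\max_{h\in\mathcal H_r}h^\top Ck.$$

**Lemma A.1.** *For all $h,k$,*
$$|h^\top Ck|\le3\sum_{j\ge1}2^j\,|h|_{1,2^{-j}}\,|k|_{2,2^{-j}}.$$

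*Proof.* Linear programming duality gives
$$|k|_{2,r}=\min_{k'}\{r\|k'\|_1+\|C(k-k')\|_\infty\}.$$
Put $\beta_j=|k|_{2,2^{-j}}$ and let $k_j$ attain this minimum. Then
$$\|k_j\|_1\le2^j\beta_j,\qquad\|C(k-k_j)\|_\infty\le\beta_j.$$
Since $\mathcal H_1$ is the whole $\ell_1$ ball, we may take $k_0=0$. We have $\beta_j\le2^{-j}\|k\|_1\to0$. We also have $\beta_{j-1}\le2\beta_j$, because $\frac12\mathcal H_{2r}\subseteq\mathcal H_r$.

Set $w_j=k_j-k_{j-1}$. Then $Ck=\sum_{j\ge1}Cw_j$, and
$$\|w_j\|_1\le2\cdot2^j\beta_j,\qquad\|Cw_j\|_\infty\le3\beta_j.$$
Thus $w_j\in3\cdot2^j\beta_j\,\mathcal K_{2^{-j}}$, which gives $|h^\top Cw_j|\le3\cdot2^j\beta_j|h|_{1,2^{-j}}$. Sum over $j$. ∎

### A.3 A localized chaining bound

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\sigma_1,\dots,\sigma_{t-1}$.

**Lemma A.2.** *Fix $r\in(0,1]$. For all sufficiently large $T$, every predictable sequence $k_t\in\mathcal K_r$ satisfies*
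$$\mathbb E\max_{a\in A_1}\sum_{t=1}^T\sigma_t(Ck_t)(a)\le30J_1(r)\sqrt T.$$

*Proof.* Let $a^*=a^*(\sigma_1,\dots,\sigma_T)$ be a maximizing row, and put $g_t=(Ck_t)(a^*)$. Choose predictable probability vectors $\nu_t$ with $\nu_t(b)\ge|k_t(b)|$ for all $b$.

*Step 1: a predictor at scale $\delta$.* Fix $\delta\in(0,1]$ and write $d=d_1(\delta)$. Cover $[0,1]$ by the cells $[i\delta,(i+1)\delta)$, $0\le i\le\lfloor1/\delta\rfloor$. There are at most $2/\delta$ cells.

For a set $V$ of rows, let $V_{b,i}$ consist of those $a\in V$ with $C(a,b)$ in cell $i$. Call cell $i$ *full* if $V_{b,i}$ is nonempty and has the same dimension at scale $\delta$ as $V$. The indices of two full cells differ by at most one. Otherwise their trees could be joined under a root labelled $b$, giving a deeper tree for $V$.

Hence there is $p(V,b)\in[0,1]$ within $\delta$ of every entry that lies in a full cell. Set $p(\emptyset,b)=0$. If $a\in V$ and $|C(a,b)-p(V,b)|>\delta$, then restricting $V$ to the cell of $C(a,b)$ lowers its dimension.

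*Step 2: two laws for the predictor.* Assume $T\ge2d/\delta^2$. Start with $V_1=A_1$. In round $t$, predict
$$v_t=\sum_bk_t(b)\,p(V_t,b).$$
Then either keep $V_t$, or make an update $(b,i)$, which replaces $V_t$ by $(V_t)_{b,i}$. Given the signs, consider two laws for these moves.

- Under the *blind law*, update with probability $d/T$. Draw $b$ from $\nu_t$ and the cell $i$ uniformly.
- Under the *guided law*, draw $b$ from $\nu_t$ with probability $d/(\delta^2T)$. If $|C(a^*,b)-p(V_t,b)|>\delta$, update with the cell of $C(a^*,b)$. In all other cases keep $V_t$.

Under the guided law, $a^*$ stays in $V_t$ and there are at most $d$ updates. Let $m_t$ be the $\nu_t$-mass of the columns with $|C(a^*,b)-p(V_t,b)|>\delta$. If $d\ge1$, counting updates gives $\mathbb E\sum_tm_t\le\delta^2T$. If $d=0$, every $m_t$ is zero. Jensen's inequality gives $(v_t-g_t)^2\le\delta^2+m_t$, so
$$\mathbb E_{\rm guided}\sum_t(v_t-g_t)^2\le2\delta^2T. \tag{6}$$

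We next bound the density of the guided law with respect to the blind law. An update contributes a factor at most $2/\delta^3$. Any other round contributes at most $(1-d/T)^{-1}$. Since $d/T\le1/2$, the density is at most
$$4^d(2/\delta^3)^d=e^{H(\delta)},\qquad H(\delta)=3d_1(\delta)\log(2/\delta). \tag{7}$$
The function $H$ is nonincreasing.

*Step 3: chaining.* Fix an integer $\ell\ge1$, put $\delta_j=r2^{-j}$, and take $T$ large enough for Step 2 at scale $\delta_\ell$. Run the predictors $v^1,\dots,v^\ell$ at scales $\delta_1,\dots,\delta_\ell$, independently given the signs.

Set $v^0=0$. It satisfies (6) with $\delta_0=r$, since $|g_t|\le r$. Set $v_t^{\ell+1}=(Ck_t)(a)$, where $a=a^*$ under the guided law and $a$ is an independent uniform row under the blind law. The density for this last level is at most $|A_1|$.

Consider one link $z_t=v_t^j-v_t^{j-1}$, and let $e^\Lambda$ bound the joint density for its two levels. Under the blind law, $\sigma_t$ is uniform given $z_1,\dots,z_t$ and the earlier signs. Hence, for every $\eta>0$,
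$$\mathbb E_{\rm blind}\exp\Big(\eta\sum_t\sigma_tz_t-\frac{\eta^2}2\sum_tz_t^2\Big)\le1.$$
The guided expectation of the same exponential is at most $e^\Lambda$. Applying Jensen's inequality and optimizing $\eta$ gives
$$\mathbb E_{\rm guided}\sum_t\sigma_tz_t\le\Big(2\Lambda\,\mathbb E_{\rm guided}\sum_tz_t^2\Big)^{1/2}.$$

For $1\le j\le\ell$, we may take $\Lambda=2H(\delta_j)$ by (7). By (6) and Minkowski's inequality, $\mathbb E_{\rm guided}\sum_tz_t^2\le18\delta_j^2T$. These links contribute at most
$$6\sqrt{2T}\sum_{j=1}^\ell\delta_j\sqrt{H(\delta_j)}\le12\sqrt{2T}\int_0^r\sqrt{H(\delta)}\,d\delta=12\sqrt6\,J_1(r)\sqrt T.$$

The last link contributes at most $2\delta_\ell\sqrt{H(\delta_\ell)+\log|A_1|}\,\sqrt T$. Its coefficient tends to zero as $\ell\to\infty$, because $d_1\le\log_2|A_1|$. The links sum to $g_t$, and $12\sqrt6<30$. Choosing first $\ell$ and then $T$ large proves the lemma. ∎

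### A.4 Constructing strongly convex functions

**Lemma A.3.** *Let $\Gamma=30J_1(r)$. There is a function $F:\Delta(A_1)\to[0,4\Gamma^2]$ with $DF(x;h)\ge|h|_{1,r}^2$ whenever $x\pm h\in\Delta(A_1)$.*

*Proof.* Abbreviate $|h|=|h|_{1,r}$. Define
$$W_t(x)=\sup\mathbb E\sum_{i=1}^t|h_i|,$$
where the supremum is over predictable sequences for which $X_i=x+\sum_{j\le i}\sigma_jh_j$ stays in the simplex.

Given such a sequence of length $T$, choose predictable $k_t\in\mathcal K_r$ with $h_t^\top Ck_t=|h_t|$. The martingale property gives
$$\mathbb E\sum_t|h_t|=\mathbb E\Big[X_T^\top\sum_t\sigma_tCk_t\Big]\le\mathbb E\max_a\sum_t\sigma_t(Ck_t)(a).$$
For large $T$, Lemma A.2 therefore gives $0=W_0\le W_1\le\dots\le W_T\le\Gamma\sqrt T$.

Taking $h$ as the first step shows that
$$W_{t+1}(x)\ge|h|+\tfrac12W_t(x+h)+\tfrac12W_t(x-h).$$
Average this over $0\le t<T$. The function $\overline W=T^{-1}\sum_{t<T}W_t$ then satisfies $-D\overline W(x;h)\ge|h|-\Gamma/\sqrt T$.

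Put $\tau=2\Gamma/\sqrt T$ and $F^T=4\Gamma^2-2\tau\overline W$. This function takes values in $[0,4\Gamma^2]$ and satisfies $DF^T(x;h)\ge2\tau|h|-\tau^2$. By (4), for every integer $q\ge1$,
$$DF^T(x;h)\ge2q\tau|h|-q^2\tau^2=|h|^2-(|h|-q\tau)^2.$$
A suitable $q$ gives $DF^T(x;h)\ge|h|^2-\tau^2$.

By Tychonoff's theorem, the functions $F^T$ have a pointwise cluster point as $T\to\infty$. Since $\tau\to0$, any such cluster point has the required properties. ∎

### A.5 Combining the scales

Put $\Gamma_{i,j}=30J_i(2^{-j})$. Apply Lemma A.3 to $C$ and to $C^\top$ at $r=2^{-j}$, obtaining functions $F_{1,j}$ and $F_{2,j}$. Define
$$F_1=\frac34\sum_{j\ge1}2^j\frac{\Gamma_{2,j}}{\Gamma_{1,j}}F_{1,j},\qquad F_2=\frac34\sum_{j\ge1}2^j\frac{\Gamma_{1,j}}{\Gamma_{2,j}}F_{2,j}.$$
Both functions are nonnegative and at most
$$3\sum_{j\ge1}2^j\Gamma_{1,j}\Gamma_{2,j}=2700\sum_{j\ge1}2^jJ_1(2^{-j})J_2(2^{-j}).$$
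This series converges because $C$ is finite. The arithmetic–geometric mean inequality and Lemma A.1 give
$$DF_1(x;h)+DF_2(y;k)\ge\frac32\sum_{j\ge1}2^j|h|_{1,2^{-j}}|k|_{2,2^{-j}}\ge\frac12|h^\top Ck|.$$
This completes the proof of Theorem 3.1. ∎

*Proof of Remark 3.1.* Let $F_l^{ij}$ be the function of Lemma A.3 for $C^{ij}$ at $r=2^{-l}$, or zero if all rows of $C^{ij}$ coincide. Then $F^{ij}=\frac34\sum_{l\ge1}2^lF_l^{ij}$ has range $O(d)$.

Fixing the actions of the agents other than $i,j$ gives a slice $C$ of $(u_i+u_j)/2$. Its columns are columns of $C^{ij}$, and its rows are columns of $C^{ji}$. Adding columns can only increase $|\cdot|_{1,r}$. By Lemma A.1, the pair $(F^{ij},F^{ji})$ therefore dominates every slice, and hence every average of slices.

Set $F_i=2\sum_{j\ne i}F^{ij}$ and smooth it as in Appendix B.1. The resulting penalties satisfy, at every profile and for every nonzero tangent direction,
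$$\sum_ih_i^\top\nabla^2f_i\,h_i>\sum_{i<j}\big|h_i^\top\nabla^2_{ij}(u_i+u_j)\,h_j\big|.$$
This implies strict diagonal dominance. ∎

## Appendix B: Proof of Theorem 2.1

### B.1 Smoothing a dominating pair

Suppose $f_1,f_2$ satisfy Assumption 2.1. Integrating (1) along segments in the directions $(h,\pm k)$ gives (2). So the larger of their ranges is at least $\mathsf Q(C)$.

Conversely, let $F_1,F_2$ dominate $C$ and take values in $[0,R]$. Let $Z_i$ have a smooth density with compact support in the relative interior of $\Delta(A_i)$. For $\theta\in(0,1)$, put
$$f_i(x)=(1-\theta)^{-2}\,\mathbb EF_i((1-\theta)x+\theta Z_i)+\theta\|x\|_2^2.$$
Each $f_i$ is smooth on a neighborhood of its simplex within the affine hull, and
$$Df_1(x;h)+Df_2(y;k)\ge\tfrac12|h^\top Ck|+\theta(\|h\|_2^2+\|k\|_2^2).$$
Letting the increments tend to zero gives (1) with a uniform margin at interior points. It extends to the boundary by continuity.

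The ranges are at most $R(1-\theta)^{-2}+\theta$. Letting $\theta\to0$ proves the first assertion of the theorem. Since Assumption 2.1 implies uniqueness, it also proves $\mathsf P\le\mathsf Q$.

### B.2 Uniqueness forces domination

Both $\mathsf P$ and $\mathsf Q$ are positively homogeneous and unchanged when a constant is added to $C$. We may thus assume that $C$ has entries in $[0,1]$. The last assertion of the next lemma then gives $\mathsf Q\le4\mathsf P$.

The lemma is a localized form of a classical fact: a function is convex if each of its linear perturbations has a unique minimizer.

**Lemma B.1.** *Let $C$ have entries in $[0,1]$, and let $M\ge2$. Suppose that, under penalties $f_1,f_2$, every game with sum $C$ and payoffs in $[-3M,3M]$ has a unique GQRE, which is an $\epsilon$-NE. Then there are convex functions $F_i:\Delta(A_i)\to[0,4\epsilon]$ with*
$$DF_1(x;h)+DF_2(y;k)\ge\tfrac12|h^\top Ck|-8\epsilon/M. \tag{8}$$
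*Suppose that the hypothesis holds for every $M$, and let $x_i^0$ be any minimizer of $f_i$. Then the functions $4f_i((x+x_i^0)/2)-4f_i(x_i^0)$ dominate $C$ and take values in $[0,4\epsilon]$.*

*Proof.* Normalize $f_i(x_i^0)=0$. For $w=(\alpha,\beta)$ with $\|w\|_\infty\le M$, let $\mathcal G_w$ be the game
$$U_1=\tfrac12C+\alpha\mathbf 1^\top-\mathbf 1\beta^\top,\qquad U_2=\tfrac12C-\alpha\mathbf 1^\top+\mathbf 1\beta^\top.$$
The hypothesis applies to each of these games. Put $\rho=M+\frac12$ and define
$$f_i^\rho(x)=\min_{x'}\{f_i(x')+\rho\|x-x'\|_1\}=\max_{\|u\|_\infty\le\rho}\{\langle u,x\rangle-f_i^*(u)\},$$
where $f_i^*$ is the Fenchel conjugate. These functions are convex and nonnegative.

*Step 1: $f_i^\rho((x+x_i^0)/2)\le\epsilon$ for every $x\in\Delta(A_i)$.* By symmetry take $i=1$. Let $\|u\|_\infty\le\rho$, and let $x'$ maximize $\langle u/2,\cdot\rangle-f_1$. Choose
$$\alpha=\tfrac12(u-Cx_2^0),\qquad\beta=-\tfrac12C^\top x'.$$
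Then $\|w\|_\infty\le M$, and $(x',x_2^0)$ is a GQRE of $\mathcal G_w$. It is an $\epsilon$-NE, so $\langle u/2,x'\rangle\ge\langle u/2,x\rangle-\epsilon$. Therefore
$$f_1^*(u)\ge\langle u/2,x'\rangle+f_1^*(u/2)\ge\langle u/2,x\rangle-\epsilon+\langle u/2,x_1^0\rangle.$$
Rearranging and maximizing over $u$ proves the claim.

*Step 2: a convex envelope.* For $z=(x,y)$, write $B(z)=\frac12x^\top Cy$ and $\Psi(z)=f_1(x)+f_2(y)-B(z)$. We claim that
$$\Psi^M(z)=\min_{z'}\{\Psi(z')+M\|z-z'\|_1\}$$
is convex.

Every minimizer of $\Psi-\langle w,\cdot\rangle$ is a GQRE of $\mathcal G_w$. For $\|w\|_\infty\le M$, there is thus a unique minimizer $z(w)$. By compactness and lower semicontinuity, minimizers for nearby vectors converge to $z(w)$. It follows, as in Danskin's theorem, that the concave function
$$\psi_z(w)=\min_{z'}\{\Psi(z')+\langle w,z-z'\rangle\}$$
is differentiable at every such $w$, with gradient $z-z(w)$.

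At a maximizer of $\psi_z$ over the box, the first-order condition gives $\langle w,z-z(w)\rangle=M\|z-z(w)\|_1$. Hence $\max_w\psi_z(w)\ge\Psi^M(z)$. The reverse inequality is immediate. So $\Psi^M$ is a maximum of affine functions of $z$.

*Step 3: comparison.* Put $\Phi(z)=f_1^\rho(x)+f_2^\rho(y)$. The function $B$ is $\frac12$-Lipschitz in $\ell_1$, and $f_i\ge0$. Therefore
$$(1-1/\rho)\Phi-B\le\Psi^M\le\Phi-B.$$
By Step 1, $\Phi-B-\Psi^M$ takes values in $[0,2\epsilon/M]$ on the product of the sets $(\Delta(A_i)+x_i^0)/2$. Convexity of $\Psi^M$ gives $D\Phi\ge DB-2\epsilon/M$ on that product.

In the directions $(h/2,\pm k/2)$ we have $DB=\pm h^\top Ck/8$. Thus $F_i(x)=4f_i^\rho((x+x_i^0)/2)$ satisfies (8). Finally, $f_i^\rho$ increases to $f_i$ as $M\to\infty$, which proves the last assertion. ∎

## Appendix C: Proofs of Corollary 3.1 and Theorems 3.2 and 3.3

### C.1 Threshold matrices

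For a function $F$ on a simplex, let $\operatorname{gap}F$ be its average over the vertices minus its value at the uniform distribution. This is at most the range of $F$.

Divide $[4^m]$ repeatedly into four equal intervals. For an interval $I$ of this division with $|I|\ge4$, let $u_I$ be the uniform distribution on $I$. Let $u_1,\dots,u_4$ be the uniform distributions on its quarters, in increasing order. Define
$$h_I=\tfrac14(u_1+u_2-u_3-u_4),\qquad k_I=\tfrac14(u_1-u_2-u_3+u_4).$$
The number $u_i^\top L_{4^m}u_j$ is $1$ for $i>j$ and $0$ for $i<j$. The four diagonal values are equal, and their contributions cancel. Hence
$$h_I^\top L_{4^m}k_I=\tfrac18. \tag{9}$$

**Lemma C.1.** *Let $F_1,F_2$ be real-valued convex functions on $\Delta([4^m])$. If $DF_1(u_I;h_I)+DF_2(u_I;k_I)\ge\gamma$ for every $I$, then $\operatorname{gap}F_1+\operatorname{gap}F_2\ge m\gamma$.*

*Proof.* The points $u_I\pm h_I$ are averages over complementary pairs of quarters. Convexity gives
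$$DF_1(u_I;h_I)\le\tfrac14\sum_{j=1}^4F_1(u_j)-F_1(u_I).$$
The same holds for $F_2$ and $k_I$. Average over the intervals at each level and sum over the $m$ levels. The right sides telescope to the two gaps. ∎

**Lemma C.2.** *Every pair dominating $L^{q,m}$ satisfies $\operatorname{gap}F_1+\operatorname{gap}F_2\ge qm/16$.*

*Proof.* Fix $i\in[q^2]$ and a prefix $a_{<i}$ of a row. Consider the functions
$$x\mapsto F_1(e_{a_{<i}}\otimes x\otimes\mathrm{unif}),\qquad y\mapsto q^{-2}F_2(e_i\otimes y).$$
By (5) and (9), they satisfy Lemma C.1 with $\gamma=1/(16q)$.

Average over the prefix and sum over $i$. The gaps of the first functions telescope to $\operatorname{gap}F_1$. The gaps of the second functions sum to at most $\operatorname{gap}F_2$, by Jensen's inequality. The lower bounds sum to $q^2m/(16q)$. ∎

### C.2 Proof of Corollary 3.1

For a $0/1$ matrix, Jensen's inequality gives $J_i(r)\le r\sqrt{d_i\log(2e/r)}$. The upper bound in Theorem 3.1 is therefore at most
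$$2700(1+3\log2)\sqrt{d_1d_2}\le10^4\sqrt{d_1d_2}.$$
Taking $\delta=1$ in that theorem gives the first lower bound.

If $C$ contains $L_{4^m}$, restrict a dominating pair to the corresponding faces. By (9), Lemma C.1 applies with $\gamma=1/16$. Hence $\mathsf Q(C)\ge m/32$ and $\mathsf P(C)\ge m/128$.

For the last bound we use a theorem of Shelah and Hodges (Hodges, 1997; see also Alon et al., 2019, Theorem 3). A $0/1$ matrix with no $L_{t+1}$ submatrix has Littlestone dimension less than $2^{t+2}$. Since $t(C^\top)=t(C)$, this bounds both $d_1$ and $d_2$. ∎

### C.3 Proof of Theorem 3.2

Suppose $p_1+p_2<2$. Then $J_i(r)=O\big(r^{1-p_i/2}\sqrt{\log(2/r)}\big)$ uniformly over the class. The $j$-th term in Theorem 3.1 is
$$O\big(j\,2^{-j(1-(p_1+p_2)/2)}\big),$$
so the series is uniformly bounded.

Now suppose $p_1+p_2\ge2$. Lowering the exponents shrinks the class. After transposing if necessary, we may assume $p_1+p_2=2$ and $0<p_2\le1$. Put
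$$m_j=\lceil2^{jp_2}\rceil,\qquad q_j=\lceil2^{j(1-p_2)}\rceil,\qquad C_j=L^{q_j,m_j}.$$
For an integer $\ell\ge1$, define a matrix on the products of the action sets by
$$C\big((a_j)_{j\le\ell},(b_j)_{j\le\ell}\big)=\sum_{j=1}^\ell2^{-j}C_j(a_j,b_j).$$
Its entries lie in $[0,1]$.

*The price is large.* Let $F_1,F_2$ dominate $C$. Fix $j$ and prefixes $a_{<j},b_{<j}$. The functions
$$x\mapsto F_1(e_{a_{<j}}\otimes x\otimes\mathrm{unif}),\qquad y\mapsto F_2(e_{b_{<j}}\otimes y\otimes\mathrm{unif})$$
dominate $2^{-j}C_j$, since the increments have zero marginals in all other coordinates. By Lemma C.2, their gaps sum to at least $2^{-j}q_jm_j/16\ge1/16$. Averaging over prefixes and telescoping over $j$ gives $\operatorname{gap}F_1+\operatorname{gap}F_2\ge\ell/16$. Thus $\mathsf P(C)\ge\ell/128$.

*The dimensions are controlled.* The logarithm of the number of rows of $C_j$ is $O(2^{jp_1})$. For the columns it is $O(2^{jp_2})$. Two rows of $C$ that agree in their first $j$ coordinates differ by less than $2^{-j}$ in every column.

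The leaves of a $\delta$-shattered tree are pairwise $\delta$-separated in the supremum norm. So they have distinct prefixes of length $j=\lceil\log_2(1/\delta)\rceil$, or of length $\ell$ if $j>\ell$. Counting prefixes gives $d_1(\delta)\le K'\delta^{-p_1}$, and likewise $d_2(\delta)\le K'\delta^{-p_2}$. The constant $K'$ does not depend on $\ell$.

Replacing $C$ by $\theta C$, with $0<\theta\le1$, multiplies these two bounds by $\theta^{p_1}$ and $\theta^{p_2}$. A sufficiently small fixed $\theta$ puts all these matrices in the prescribed class. Their prices are at least $\theta\ell/128$, which is unbounded. ∎

### C.4 Proof of Theorem 3.3

Write $U_i=\frac12\mathbf 1\mathbf 1^\top+\kappa\widetilde U_i$. The penalties $f_i/\kappa$ satisfy the hypothesis of Lemma B.1 for $C=L_n$, with $M=1/(6\kappa)\ge2$ and accuracy $\widetilde\epsilon=\epsilon/\kappa$.

Let $m=\lfloor\log_4n\rfloor$, and restrict the resulting functions to the first $4^m$ actions. Equations (8) and (9) and Lemma C.1 give
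$$8\widetilde\epsilon\ge m\Big(\frac1{16}-\frac{8\widetilde\epsilon}M\Big).$$
Hence $\widetilde\epsilon\ge\min(M,m)/256$, which is the claimed lower bound.

For the converse, the entropy penalty has range $\kappa\log n$, so every GQRE is a $(\kappa\log n)$-NE. A GQRE exists by Brouwer's theorem and is fully mixed. Suppose two of them differ by $(h,k)$. Subtracting their first-order conditions and applying Pinsker's inequality gives
$$\kappa(\|h\|_1^2+\|k\|_1^2)\le h^\top(U_1+U_2)k\le\kappa\|h\|_1\|k\|_1.$$
Thus $h=k=0$. ∎

## Appendix D: Proof of Proposition 4.1

The incidence matrix has no $2\times2$ all-ones submatrix. A shattered tree of depth three would give one, formed by its two rightmost leaves and the columns at the root and its right child. Hence $d_1,d_2\le2$, and Corollary 3.1 gives the upper bound.

For the lower bounds, take the dominating pair from the last assertion of Lemma B.1. It has values in $[0,R]$ with $R=4\epsilon$. If $f_i$ is separable or quadratic, so is $F_i$. If $f_i$ is symmetric, choose $x_i^0$ uniform, so that $F_i$ is symmetric too.

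**Separable or symmetric penalties.** Passing to the dual plane if necessary, assume that $F_1$ is separable or symmetric and that the rows are points. Fix two lines $b,b'$ and put $\ell=\lfloor\log_2s\rfloor$. Choose distinct points $a_i\in b\setminus b'$ and $a_i'\in b'\setminus b$ for $i\in[2^\ell]$.

For a dyadic interval $I\subseteq[2^\ell]$, let $x_I$ be uniform on $\{a_i,a_i':i\in I\}$. Obtain $h_I$ from $x_I$ by reversing the signs at the points $a_i'$. If $I$ has halves $I_-,I_+$, then
$$DF_1(x_I;h_I)=\tfrac12F_1(x_{I_-})+\tfrac12F_1(x_{I_+})-F_1(x_I).$$
For separable $F_1$, this holds because both splits double or erase each supported coordinate with equal probability. For symmetric $F_1$, it holds because $x_I\pm h_I$ and $x_{I_\pm}$ are all uniform on $|I|$ points.

With $k=(e_b-e_{b'})/2$, we have $h_I^\top Ck=1/2$. Apply (5) with $y=(e_b+e_{b'})/2$ and $q=\lceil\sqrt\ell\rceil$. Average within each level and sum over the $\ell$ levels. This gives
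$$2R\ge R+\frac{\ell R}{q^2}\ge\frac\ell{4q}\ge\frac{\sqrt\ell}8.$$
Hence $\epsilon\ge\sqrt\ell/64$.

**Quadratic penalties.** Now $DF_i(x;h)=S_i[h]$ is a quadratic form that does not depend on $x$. Let $n=s^2+s+1$. Since $S_i[(e_a-e_{a'})/2]\le R$, the trace of $S_i$ on the space of zero-sum vectors is
$$\frac1{2n}\sum_{a,a'}S_i[e_a-e_{a'}]\le2nR.$$

The incidence matrix has constant row and column sums and satisfies $C^\top C=sI+\mathbf 1\mathbf 1^\top$. So $C/\sqrt s$ maps an orthonormal basis $k_1,\dots,k_{n-1}$ of the zero-sum space to another such basis $h_1,\dots,h_{n-1}$. By homogeneity, (2) applies to these vectors. Therefore
$$(n-1)\sqrt s=\sum_jh_j^\top Ck_j\le2\sum_j\big(S_1[h_j]+S_2[k_j]\big)\le8nR.$$
Thus $R\ge\sqrt s/16$ and $\epsilon\ge\sqrt s/64$. ∎
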